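\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\P{\mathcal{P}}
\def\M{\mathcal{M}}
\def\E{\mathcal{E}}
\def\N{\mathbb{N}}
\def\C{\mathbb{C}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Sym}{\mathrm{Sym}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcounter{remark}\newcounter{example}
\newenvironment{remark}{\par\smallskip\refstepcounter{remark}\textbf{Remark \theremark.} }{\par\smallskip}
\newenvironment{example}{\par\smallskip\refstepcounter{example}\textbf{Example \theexample.} }{\par\smallskip}

\begin{document}

\title{Partial quantum majorization, positive maps and the maximal violation of the data processing inequality}
\author{Claude}
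\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional entropy $S(A|B)$ cannot decrease under a channel acting on $B$. We study how much it can decrease if the channel may depend on an $m$-dimensional subspace of $A$ ($m$-partial quantum majorization), or is replaced by an $m$-positive trace-preserving map. The system $B$ is unrestricted.

If the marginal on $A$ has rank at most $d$, the maximal decrease under $m$-partial quantum majorization is $\ln(d/m)-\ln\ln(ed/m)$ up to an absolute additive constant, for all $2\le m\le d$. Under positive maps it is $\ln d-\ln\ln d-1+o(1)$, and transposing $B$ in a separable state achieves these three terms. Under $m$-positive maps it is $\ln(d/m)-O(\ln\ln d)$.

For every marginal of finite entropy we obtain a semicontinuity bound in both settings, with a nearly matching lower bound for partial majorization. Under the constraint $\Tr H\rho_A\le E$, where $H$ has zero ground energy and a finite partition function, the level $m=\lceil\Tr e^{-\theta H/E}\rceil$ limits the decrease to $\theta$. For partial majorization and small $\theta$ this level is necessary, up to a small relative change of $\theta$ and a factor depending only on that change.
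\end{abstract}

\tableofcontents

\section{Introduction}

The data processing inequality for the quantum conditional entropy, which is equivalent to strong subadditivity, states that
\begin{equation}\label{DPI}
S(A|B)_\rho\le S(A|B)_\sigma
\end{equation}
for any states $\rho$ and $\sigma$ of a bipartite system $AB$ such that
\begin{equation}\label{QM}
\sigma=(\id_A\otimes\Lambda)(\rho)
\end{equation}
for some channel $\Lambda$. Relation (\ref{QM}) is called \emph{quantum majorization} \cite{GJ}. Inequality (\ref{DPI}) plays the same role for it as the Schur concavity of the entropy does for ordinary majorization.

Shirokov \cite{Sh1,Sh2} asked how far Schur concavity can fail when only the first $m$ majorization inequalities hold. He obtained bounds under rank and energy constraints and introduced the sufficient majorization dimension. These $m$ inequalities involve only subspaces of dimension at most $m$, and the problem reduces to one about probability distributions. We study the analogous question for (\ref{DPI}), where no such reduction is available. We weaken (\ref{QM}) in two ways.
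\begin{itemize}
\item[(i)] For each $m$-dimensional subspace of $A$ there is a channel on $B$, depending on the subspace, which converts $\rho$ into $\sigma$ on this subspace and takes $\rho_B$ to $\sigma_B$. We call this \emph{$m$-partial quantum majorization}. It is a quantum counterpart of comparing statistical experiments on small sets of parameters \cite{Tor}.
\item[(ii)] The states are related by (\ref{QM}), but the trace-preserving map $\Lambda$ is only $m$-positive. This happens between any two times of an $m$-divisible evolution \cite{CM,ABC}. A violation of (\ref{DPI}) is then a backflow of mutual information \cite{LFS,Bus}.
\end{itemize}
By the \emph{violation} we mean $S(A|B)_\rho-S(A|B)_\sigma$. We constrain only the marginal $\rho_A$; the extremal examples use a system $B$ much larger than $A$. Put
\begin{equation}\label{phi}
\varphi(x)\doteq\ln x-\ln(1+\ln x),\qquad x\ge1 .
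\end{equation}

Our main result, Theorem \ref{main}, concerns the constraint $\rank\rho_A\le d$. In case (i) the maximal violation equals $\varphi(d/m)$ up to an absolute constant, for all $2\le m\le d$. For positive maps it equals
$$
\ln d-\ln\ln d-1+o(1).
$$
In particular, there is a separable state with $S(A|B)\ge\ln d-1$ whose partial transpose has $S(A|B)\le\ln(1+\ln d)$, and asymptotically no positive map produces a larger gap. For $m$-positive maps the maximal violation is $\ln(d/m)-O(\ln\ln d)$; if $m\ge2$ we do not determine its second term.

Theorem \ref{SCB} gives a semicontinuity bound for every marginal of finite entropy, and a nearly matching lower bound in case (i). It follows that under an energy constraint the sufficient dimension in case (i) is governed by the partition function (Proposition \ref{dim}). Theorem \ref{SD} determines, up to an absolute constant, the maximal violation by positive maps for each marginal of finite rank. When $d$ and $m$ are powers of one integer, it also describes how the violation depends on $S(A|B)_\rho$.

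We know of no earlier determination of these quantities. Without any order relation, the optimal bound at small trace distance $\varepsilon$ is $\varepsilon\ln(d^2-1)$ plus the binary entropy of $\varepsilon$ \cite{BCKLZ}. The leading term $\ln(d/m)$ can be anticipated. An upper bound of this size follows by pinching from the monotonicity of the relative entropy under positive maps \cite{MHR}, and the random channels of \cite{HLSW,HP} carry about this much mutual information while being approximately constant on all $m$-dimensional subspaces. Our concern is with exact order relations, the further terms and arbitrary marginals.

Our examples are built from symmetric subspaces. The transposition example is a many-particle version of the comparison of parallel and antiparallel spins by Gisin and Popescu \cite{GP}. Its one-particle case, with a gap below $\ln2$, is the familiar pair of Werner and isotropic states; see \cite{Singh} for a recent use. The upper bounds in Theorem \ref{main} combine an inequality of Rana, Parashar, Winter and Lewenstein \cite{RPWL} with a reverse estimate proved in Lemma \ref{coh}. The proof of Theorem \ref{SCB} decomposes the marginal into states of bounded rank, an idea used for the entropy in \cite{Sh3}.

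\section{Preliminaries}

Let $\H_A$ and $\H_B$ be infinite-dimensional separable Hilbert spaces, and let $\S(\H)$ denote the set of states on $\H$. Smaller spaces are regarded as subspaces of $\H_A$ or $\H_B$. A trace-preserving map defined on a subspace of $\H_B$ is extended by testing whether the input lies in this subspace and producing a fixed state if it does not. An operator $K$ on $\H_A$ is identified with $K\otimes I_B$. We write $\pi_d$ for the maximally mixed state on $\C^d$ and put $\ln_+x=\max\{\ln x,0\}$, $\eta(x)=-x\ln x$ and $g(x)=(1+x)\ln(1+x)-x\ln x$.

We use the entropy $S(\alpha)=\Tr\eta(\alpha)$ and Lindblad's relative entropy of positive trace-class operators,
$$
D(\alpha\|\beta)=\Tr(\alpha\ln\alpha-\alpha\ln\beta+\beta-\alpha)\in[0,+\infty].
$$
It is homogeneous and additive over direct sums. By the theorem of M\"uller-Hermes and Reeb \cite{MHR},
\begin{equation}\label{mono}
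D(\Phi(\alpha)\|\Phi(\beta))\le D(\alpha\|\beta)
\end{equation}
for any positive trace-preserving linear map $\Phi$. If projectors $R_k$ increase to the unit operator then \cite{Lin}
\begin{equation}\label{appr}
D(R_k\alpha R_k\|R_k\beta R_k)\nearrow D(\alpha\|\beta).
\end{equation}

For a state $\varrho$ of $AB$ with $S(\varrho_A)<+\infty$ put \cite{Kuz}
$$
I(A\!:\!B)_\varrho=D(\varrho\|\varrho_A\otimes\varrho_B),\qquad S(A|B)_\varrho=S(\varrho_A)-I(A\!:\!B)_\varrho .
$$
We have (see \cite[Section 2]{Sh4})
\begin{equation}\label{MI}
\begin{gathered}
I(A\!:\!B)_\varrho\le2S(\varrho_A),\\
I(A\!:\!B)_{p\alpha+(1-p)\beta}\le pI(A\!:\!B)_\alpha+(1-p)I(A\!:\!B)_\beta+\ln2 .
\end{gathered}
\end{equation}
The conditional entropy is affine on countable mixtures of states whose marginals on $B$ have orthogonal supports. We write such mixtures as direct sums.

A \emph{pinching with $n$ blocks} is a channel $\P(\alpha)=\sum_{a=1}^nP_a\alpha P_a$, where the $P_a$ are projectors, possibly zero, with sum $I$. For a state $\alpha$ put
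$$
C_\P(\alpha)\doteq D(\alpha\|\P(\alpha)),\qquad N_\P(\alpha)\doteq\sum_{a,b=1}^n\|P_a\alpha P_b\|_1 .
$$
For states $\alpha$ and $\beta$ we have
\begin{align}
&D(\alpha\|\beta)=C_\P(\alpha)+D(\P(\alpha)\|\beta)&&\text{if }\P(\beta)=\beta,\label{pyth}\\
&0\le C_\P(\alpha)\le\textstyle\sum_a\eta(\Tr P_a\alpha)\le\ln n,\label{Cb}\\
&|C_\P(\alpha)-C_\P(\beta)|\le\varepsilon\ln n+g(\varepsilon)&&\text{if }\tfrac12\|\alpha-\beta\|_1\le\varepsilon\le1.\label{AFW}
\end{align}
In finite dimensions the first two relations are standard and the third is a case of \cite[Lemma 7]{Win}. They extend to infinite dimensions by (\ref{appr}), with finite-rank $R_k$ commuting with all $P_a$.

A \emph{Hamiltonian} will mean an operator $H$ on $\H_A$ with an eigenbasis, eigenvalues $0=h_1\le h_2\le\dots$ and
$$
Z(\beta)\doteq\Tr e^{-\beta H}<+\infty\quad\text{for all }\beta>0 .
$$
For $E>0$ let $\beta_H(E)$ be the inverse temperature at which the Gibbs state has energy $E$. If a state $\omega$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, then $\sum_ih_i\lambda_i\le\Tr H\omega$.

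\section{The main results}

\subsection{The maximal violation under the rank constraint}

Let $\rho,\sigma\in\S(\H_A\otimes\H_B)$ and $m\in\N$. We say that $\rho$ \emph{$m$-partially majorizes $\sigma$ relative to $A$}, and write $\rho\succ_m\sigma$, if for every projector $P$ on $\H_A$ of rank at most $m$ there is a channel $\Lambda_P$ on $B$ such that
\begin{equation}\label{def}
(\id_A\otimes\Lambda_P)(P\rho P)=P\sigma P\qquad\text{and}\qquad\Lambda_P(\rho_B)=\sigma_B .
\end{equation}
In other words, (\ref{QM}) holds once the whole complement of the range of $P$ is merged into a single flag. Rank-one projectors show that $\rho_A=\sigma_A$. For states with a common marginal $\omega$ it suffices to check (\ref{def}) for subspaces of $\supp\omega$ of dimension $\min\{m,\rank\omega\}$: the range of any admissible $P$ can be projected onto $\supp\omega$ and then enlarged. If $\rank\omega\le m$, the relation coincides with (\ref{QM}).

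We say that the states $\rho$ and $\sigma$ are \emph{related by an $m$-positive map} if (\ref{QM}) holds with an $m$-positive trace-preserving $\Lambda$. This is understood blockwise: $\langle\phi|\sigma|\psi\rangle=\Lambda(\langle\phi|\rho|\psi\rangle)$ for all $\phi,\psi\in\H_A$. Again $\rho_A=\sigma_A$, and $\Lambda(\rho_B)=\sigma_B$.

A pair $(\rho,\sigma)$ of either kind is called \emph{$m$-admissible}. If $S(\rho_A)<+\infty$ then
\begin{equation}\label{viol}
S(A|B)_\rho-S(A|B)_\sigma=I(A\!:\!B)_\sigma-I(A\!:\!B)_\rho .
\end{equation}
Let $V_m(d)$ be the supremum of (\ref{viol}) over the pairs with $\rho\succ_m\sigma$ and $\rank\rho_A\le d$. Let $W_m(d)$ be the same supremum over the pairs related by an $m$-positive map.

\begin{theorem}\label{main}
Let $d\ge2$ and let $\varphi$ be the function defined in (\ref{phi}).

{\rm A)} If $\,2\le m\le d$ then
$$
\varphi(d/m)-12\le V_m(d)\le\varphi(d/m)+3 .
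$$

{\rm B)} For positive maps, $\varphi(d)-1\le W_1(d)\le\varphi(d)+1$ and
$$
W_1(d)=\ln d-\ln\ln d-1+o(1)\quad\text{as }d\to+\infty .
$$

{\rm C)} If $\,1\le m\le d$ then
$$
\ln(d/m)-2\ln(2+\ln d)-4\le W_m(d)\le\varphi(d/m)+2 .
$$
The lower bounds in {\rm A} and {\rm B} are given by separable states, and in {\rm B} the map is a transposition.
\end{theorem}

\emph{Proof.} We use the lemmas of Section 5. Let $(\rho,\sigma)$ be $m$-admissible with marginal $\omega$ of rank at most $d$, and restrict $A$ to $\supp\omega$. Put $k=\lfloor m/2\rfloor$ in part A and $k=m$ in parts B and C. Split an eigenbasis of $\omega$ into $n=\lceil d/k\rceil$ groups of size at most $k$, and let $\P$ be the corresponding pinching. By (\ref{pyth}),
$$
I(A\!:\!B)_\varrho=C_\P(\varrho)+\sum_aD(P_a\varrho P_a\|P_a\omega P_a\otimes\varrho_B),\qquad\varrho=\rho,\sigma .
$$
Hence Lemma \ref{mon}A gives
\begin{equation}\label{red}
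S(A|B)_\rho-S(A|B)_\sigma\le C_\P(\sigma)-C_\P(\rho).
\end{equation}
Lemma \ref{mon}B gives $N_\P(\sigma)\le N_\P(\rho)$. By Lemma \ref{coh} the right side of (\ref{red}) is therefore at most $\varphi(n)+1$, and also at most $\varphi(n)-1+o(1)$.

We have $n\le4d/m$ in part A, $n=d$ in part B and $n\le2d/m$ in part C. The function $\varphi$ is nondecreasing and $\varphi(xy)\le\varphi(x)+\ln y$ for $x,y\ge1$. This proves all the upper bounds.

The lower bound in A is Lemma \ref{pm} with $p=1/(1+\ln(d/m))$. The one in C is Lemma \ref{mpos} with $y=1$. For B take $\sigma=\sigma_q$ from Lemma \ref{sym} with $q=\lfloor d/\ln d\rfloor$, and let $\rho$ be its partial transpose. Then
\begin{equation}\label{pair}
S(A|B)_\rho\ge\ln d-\frac{q\ln d}{d+q-1}\ge\ln d-1,\qquad S(A|B)_\sigma\le\ln(1+\ln d).\quad\Box
\end{equation}

\begin{remark}
The states in (\ref{pair}) are Choi states of two entanglement-breaking channels that differ by a transposition of the output. Their classical capacities are equal, since transposition turns a decoder for one into a decoder for the other. By covariance and \cite{BSST}, their entanglement-assisted capacities equal $\ln d-S(A|B)$. One is at most $1$ and the other is at least $\varphi(d)$.
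\end{remark}

\subsection{Semicontinuity bounds}

Let $\omega$ be a state of finite entropy with positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ Define
\begin{equation}\label{Delta}
\Delta_m(\omega)\doteq\min\Big\{\sum_i\lambda_i\ln\frac1{x_i}\;\Big|\;0<x_i\le1,\ \sum_ix_i\le m\Big\}.
\end{equation}
This quantity vanishes if $\rank\omega\le m$. Otherwise
$$
\Delta_m(\omega)=\sum_i\lambda_i\ln_+\frac t{\lambda_i},\quad\text{where $t$ solves }\sum_i\min\{1,\lambda_i/t\}=m,
$$
because $x=\min\{1,\lambda_i/t\}$ minimizes $\lambda_i\ln(1/x)+tx$ on $(0,1]$. Thus $\Delta_1(\omega)=S(\omega)$, and $\Delta_m(\omega)$ decreases to zero as $m\to+\infty$. For $\varepsilon\in(0,1]$ put
$$
U_m(\omega,\varepsilon)\doteq\inf_{n\in\N}\{\Delta_{nm}(\omega)+\varepsilon\ln n\}.
$$
This tends to zero as $\varepsilon\to0$. Dividing the $x_i$ by $n$ shows that $\Delta_m\le\Delta_{nm}+\ln n$, so $U_m(\omega,1)=\Delta_m(\omega)$.

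\begin{theorem}\label{SCB}
Let $\omega\in\S(\H_A)$ have finite entropy, $m\in\N$ and $\varepsilon\in(0,1]$.

{\rm A)} For every $m$-admissible pair with $\rho_A=\omega$ and $\frac12\|\rho-\sigma\|_1\le\varepsilon$,
\begin{equation}\label{SCB-A}
S(A|B)_\rho-S(A|B)_\sigma\le\min\{\Delta_m(\omega),\,U_m(\omega,\varepsilon)+g(\varepsilon)\}.
\end{equation}

{\rm B)} For every $\delta\in(0,1)$ there is a number $\kappa\in\N$, depending only on $\delta$, and there are separable states $\rho\succ_m\sigma$ with $\rho_A=\omega$ and $\frac12\|\rho-\sigma\|_1\le\varepsilon$ such that
\begin{equation}\label{SCB-B}
S(A|B)_\rho-S(A|B)_\sigma\ge(1-\delta)\,U_{\kappa m}(\omega,\varepsilon).
\end{equation}
\end{theorem}

\begin{remark}
Clearly $U_{\kappa m}\ge U_m-\varepsilon\ln\kappa$. So for fixed $\varepsilon$ the bound (\ref{SCB-A}) is asymptotically exact for partial majorization as $U_m(\omega,\varepsilon)\to+\infty$, uniformly in $\omega$ and $m$.
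\end{remark}

Taking $x_i=1$ or $x_i=e^{-\beta h_i}$ in (\ref{Delta}) gives the following.

\begin{corollary}\label{cor}
Let $(\rho,\sigma)$ be $m$-admissible and $\frac12\|\rho-\sigma\|_1\le\varepsilon\le1$.

{\rm A)} If $\,\rank\rho_A\le d$, the violation is at most $\,\varepsilon\ln\lceil d/m\rceil+g(\varepsilon)$.

{\rm B)} If $\,\Tr H\rho_A\le E$ for a Hamiltonian $H$, then for every $\beta>0$ the violation is at most
$$
\beta E+\varepsilon\ln\lceil Z(\beta)/m\rceil+g(\varepsilon).
$$
If $Z(\beta)\le m$, it is at most $\beta E$.
\end{corollary}

\emph{Proof of Theorem \ref{SCB}.} Restrict $A$ to $\supp\omega$, with eigenbasis $\{|i\rangle\}$.

A) Fix $n$ and take the optimal $x_i$ for $\Delta_{nm}(\omega)$. Lemma \ref{samp} provides a channel $\M(\varrho)=\bigoplus_Xp_XK_X\varrho K_X$, where $X$ runs over sets of at most $nm$ indices. For $\varrho=\rho,\sigma$ put $G(\varrho)=D(\M(\varrho)\|\M(\omega\otimes\varrho_B))$. By (\ref{mono}) and that lemma,
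\begin{equation}\label{G}
G(\varrho)\le I(A\!:\!B)_\varrho\le G(\varrho)+\Delta_{nm}(\omega).
\end{equation}

Split each $X$ into parts $X_1,\dots,X_n$ of size at most $m$. Let $\P$ be the pinching of the output of $\M$ whose $a$-th block collects the parts $X_a$ of all $X$. It fixes $\M(\omega\otimes\varrho_B)$, so (\ref{pyth}) gives
$$
G(\varrho)=C_\P(\M(\varrho))+\sum_{X,a}p_XD(K_{X_a}\varrho K_{X_a}\|K_{X_a}\omega K_{X_a}\otimes\varrho_B).
$$
Each $K_{X_a}$ has rank at most $m$. By Lemma \ref{mon}A and (\ref{G}), the violation is at most
$$
\Delta_{nm}(\omega)+C_\P(\M(\sigma))-C_\P(\M(\rho)).
$$
The last difference vanishes if $n=1$. In general it is at most $\varepsilon\ln n+g(\varepsilon)$ by (\ref{AFW}).

B) Put $p=\delta/2$ and $M=m(e^{11}/p)^{1/(1-p)}$. Write $\omega=\sum_kc_k\pi_k$, where $\pi_k$ is supported on the first $k$ eigenvectors and $c_k=k(\lambda_k-\lambda_{k+1})$. Here $\lambda_k=0$ for $k>\rank\omega$. By Lemma \ref{pm}, for each $k\ge M$ there are separable states $\rho^k\succ_m\sigma^k$ with marginal $\pi_k$ and violation at least $(1-p)\ln(k/M)$.

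Let $L$ be the least real number such that $L\ge M$ and $\sum_{k>L}c_k\le\varepsilon$. Put $c_k'=c_k$ for $k>L$. If $L>M$, then $L$ is an integer and we also put $c'_L=\varepsilon-\sum_{k>L}c_k\le c_L$. All other $c'_k$ are zero. Then $\sum_kc'_k\le\varepsilon$ and
$$
R\doteq\sum_kc_k'\ln\frac kM=\sum_kc_k\ln_+\frac kL+\varepsilon\ln\frac LM .
$$
Place the pairs on orthogonal subspaces of $\H_B$, take a unit vector $e$ orthogonal to all of them, and put
$$
\rho=\bigoplus_kc_k'\rho^k\oplus\Big(\omega-\sum_kc_k'\pi_k\Big)\otimes|e\rangle\langle e| .
$$
Define $\sigma$ in the same way from the $\sigma^k$. Applying the channels of (\ref{def}) in each summand shows that $\rho\succ_m\sigma$. The trace distance is at most $\varepsilon$ and the violation is at least $(1-p)R$.

It remains to compare $R$ with $U_{\kappa m}$. Take $x_i=\min\{1,(L/i)^{1+p}\}$. Comparison with an integral gives $\sum_ix_i\le L(1+1/p)$, and
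$$
\sum_i\lambda_i\ln\frac1{x_i}=(1+p)\sum_k\frac{c_k}k\sum_{i\le k}\ln_+\frac iL\le(1+p)\sum_kc_k\ln_+\frac kL .
$$
Let $\kappa=\lceil2(1+1/p)M/m\rceil$, which depends only on $\delta$, and let $n=\lfloor L/M\rfloor\ge L/(2M)$. Then $n\kappa m\ge\sum_ix_i$, so $U_{\kappa m}(\omega,\varepsilon)\le(1+p)R$. Finally, $(1-p)/(1+p)\ge1-\delta$. $\Box$

\subsection{On the sufficient majorization dimension under the energy constraint}

Let $H$ be a Hamiltonian and $E,\theta>0$. By analogy with \cite{Sh1}, define the \emph{$\theta$-sufficient majorization dimension} $m(\theta,H,E)$ as the least $m$ such that
$$
\rho\succ_m\sigma,\quad\Tr H\rho_A\le E\qquad\Longrightarrow\qquad S(A|B)_\rho\le S(A|B)_\sigma+\theta .
$$
Here $\theta$ is an absolute error, whereas \cite{Sh1} uses a relative one.

\begin{proposition}\label{dim}
We have $\,m(\theta,H,E)\le\lceil Z(\theta/E)\rceil$. If $\delta\in(0,1)$ and $\theta\le(1-\delta)\beta_H(E)E$, then, with $\kappa=\kappa(\delta)$ from Theorem \ref{SCB},
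$$
m(\theta,H,E)\ge\frac1\kappa\,Z\!\left(\frac\theta{(1-\delta)E}\right).
$$
\end{proposition}

\emph{Proof.} The upper bound follows from Corollary \ref{cor}B.

Put $\beta=\theta/((1-\delta)E)\le\beta_H(E)$. The Gibbs state $\gamma=e^{-\beta H}/Z(\beta)$ has energy $E_\beta\ge E$. Mix $\gamma$, with weight $y=E/E_\beta$, with the first eigenstate of $H$. The resulting state $\omega$ has energy $E$ and eigenvalues $\lambda_i\ge y\gamma_i$. If $\kappa m<Z(\beta)$, the inequality $\sum_i\gamma_i\ln(1/x_i)\ge S(\gamma)-\ln\sum_ix_i$ gives
$$
\Delta_{\kappa m}(\omega)\ge y\,[\beta E_\beta+\ln Z(\beta)-\ln(\kappa m)]>\beta E .
$$
By (\ref{SCB-B}) with $\varepsilon=1$, a violation greater than $\theta$ then occurs. $\Box$

\begin{example}
Let $H$ be the total number operator of $s$ oscillator modes. Then $Z(\beta)=(1-e^{-\beta})^{-s}$ lies between $\beta^{-s}$ and $(1+1/\beta)^s$. Hence $m(\theta,H,E)$ has exact order $(E/\theta)^s$ as $\theta\to0$, with constants depending only on $s$.

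For one mode and $m\ge2$, Corollary \ref{cor}B bounds the violation by $E\ln\frac m{m-1}$. So during an $m$-divisible evolution of any system $B$, its mutual information with an idle mode of mean photon number $E$ never exceeds an earlier value by more than $E/(m-1)$.
\end{example}

\section{On state-dependent refinements of Theorem \ref{main}}

For a state $\omega$ let $W_1(\omega)$ be the supremum of the violation over the pairs related by a positive map with $\rho_A=\omega$.

\begin{theorem}\label{SD}
{\rm A)} If $\omega$ has finite rank and positive eigenvalues $\lambda_i$, then
$$
-4\le W_1(\omega)-\sum_i\lambda_i\,\varphi(1/\lambda_i)\le6 .
$$

{\rm B)} Let $d=z^a$ and $m=z^b$ with integers $z\ge2$ and $a>b\ge0$. For every $m$-admissible pair with $\rank\rho_A\le d$,
\begin{equation}\label{trade}
\ln d+S(A|B)_\sigma\ \ge\ \frac{\ln(dm)}{2\ln d}\,\big(\ln d+S(A|B)_\rho\big).
\end{equation}
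For each value of $S(A|B)_\rho$ in $[-\ln d,\ln d-4]$ there is such a pair, related by an $m$-positive map, for which the two sides differ by at most $2\ln(2+\ln d)+4$.
\end{theorem}

\begin{remark}
Part B covers positive maps for every $d\ge2$ (take $a=1$, $b=0$), and the coefficient in (\ref{trade}) is then $1/2$. For $d$ and $m$ as in part B, an $m$-positive map can raise the coherent information $-S(A|B)$ from zero to $\frac12\ln(d/m)-O(\ln\ln d)$, but not above $\frac12\ln(d/m)$.
\end{remark}

\emph{Proof.} A) \emph{Upper bound.} For $j\in\N$ let the $j$-th class consist of the indices with $e^{-j}<\lambda_i\le e^{1-j}$. Let $n_j$ be its size and $w_j$ its weight; empty classes are omitted. Let $\mathcal Q$ be the pinching by classes and $\P$ the pinching by single eigenvectors. Write $\varrho_j$ for the normalized compression of $\varrho$ to the $j$-th class. By (\ref{pyth}),
$$
C_\P(\varrho)=C_{\mathcal Q}(\varrho)+\sum_jw_jC_\P(\varrho_j).
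$$
We use (\ref{red}), apply (\ref{Cb}) to $\mathcal Q$, and apply Lemmas \ref{mon}B and \ref{coh} within each class. Since $n_j/w_j\le e^j$, the violation is at most
$$
1+\sum_jw_j\Big[\ln\frac1{w_j}+\varphi(n_j)\Big]\le1+\sum_jw_j(j-\ln j)+\sum_jw_j\ln\frac j{1+\ln n_j}.
$$
For $i$ in the $j$-th class, $j-\ln j\le1+\varphi(1/\lambda_i)$. Also $1+\ln n_j\ge j+\ln w_j$. So the classes with $w_j\ge e^{-j/2}$ contribute at most $\ln2$ to the last sum. The others contribute at most $\sum_j(j-1)e^{-j/2}<2.4$. The constants add up to less than $6$.

\emph{Lower bound.} Let $B$ consist of $\rank\omega$ oscillator modes with annihilation operators $a_i$. Let $\tau$ be the product of thermal states with mean photon numbers $\nu_i=1/(1+\ln(1/\lambda_i))$. Define a Hilbert--Schmidt operator $Y$ and a state $\sigma$ by
$$
Y=\sum_i\sqrt{\lambda_i/\nu_i}\;|i\rangle\otimes a_i\tau^{1/2},\qquad\sigma=YY^* .
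$$
Then $\sigma_A=\omega$ and $Y^*Y=\sum_i\lambda_i\tau_i$, where $\tau_i=\tau a_i^\dag a_i/\nu_i$. The marginal $\sigma_B$ is the mixture, with weights $\lambda_i$, of the states $a_i\tau a_i^\dag/\nu_i$, which have entropies $S(\tau_i)$. All these entropies are finite. By concavity and Jensen's inequality,
$$
S(A|B)_\sigma\le S\Big(\sum_i\lambda_i\tau_i\Big)-\sum_i\lambda_iS(\tau_i)\le\sum_i\lambda_iD(\tau_i\|\tau)\le\sum_i\lambda_i\ln\frac{\Tr\tau(a_i^\dag a_i)^2}{\nu_i^2}.
$$
The last fraction equals $2+1/\nu_i\le3/\nu_i$. Hence $I(A\!:\!B)_\sigma\ge\sum_i\lambda_i\varphi(1/\lambda_i)-\ln3$.

We have $a_i\tau^{1/2}=\sqrt{\nu_i/(1+\nu_i)}\,\tau^{1/2}a_i$. So transposing $B$ in the Fock basis turns $\sigma$ into
$$
\rho=\sum_{i,j}\mu_i\mu_j|i\rangle\langle j|\otimes\tau^{1/2}(\delta_{ij}+a_i^\dag a_j)\tau^{1/2},\qquad\mu_i=\sqrt{\frac{\lambda_i}{1+\nu_i}} .
$$
The terms with $\delta_{ij}$ form a positive product operator. The other terms form a positive operator whose marginal on $A$ has eigenvalues $v_i=\mu_i^2\nu_i\le\lambda_i\nu_i$. Thus $\rho$ is a state. With $v=\sum_iv_i$, (\ref{MI}) gives
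$$
I(A\!:\!B)_\rho\le\ln2+2\sum_iv_i\ln\frac v{v_i}\le\ln2+2\sum_iv_i\ln\frac1{\lambda_i}\le\ln2+2 .
$$
Since $\sigma$ is the partial transpose of $\rho$ and $2+\ln6<4$, the lower bound follows.

B) Regard $\supp\rho_A$ as a subspace of $(\C^z)^{\otimes a}$. Let $\E_1,\dots,\E_{2a}$ be the pinchings of the individual factors in the standard and Fourier bases. They commute, and their product is the map $\varrho\mapsto\pi_d\otimes\varrho_B$. For $T\subseteq\{1,\dots,2a\}$ put $\E_T=\prod_{l\in T}\E_l$ and
$$
f_\varrho(T)=D(\E_T(\varrho)\|\pi_d\otimes\varrho_B).
$$
Then $f_\varrho(\emptyset)=\ln d-S(A|B)_\varrho$, and $f_\varrho$ vanishes on the full set. By (\ref{pyth}),
$$
f_\rho(T)-f_\rho(T\cup\{l\})=D(\E_T(\rho)\|\E_T\E_l(\rho)),
$$
and by (\ref{mono}) this does not increase when $T$ grows. Let $t_l$ be its value for $T=\{1,\dots,l-1\}$. Adding the elements of $T$ in increasing order gives
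$$
f_\rho(\emptyset)-f_\rho(T)\ge\sum_{l\in T}t_l,\qquad\sum_{l=1}^{2a}t_l=f_\rho(\emptyset).
$$
This is Shearer's argument \cite{CGFS}. For $a=1$ it gives the uncertainty relation of \cite{CW,BCCRR}.

Choose $a-b$ factors uniformly at random, and one of the two bases for each of them. Every $l$ then lies in the resulting set $T$ with probability $(a-b)/(2a)$. So for one such set $f_\rho(T)\le\frac{a+b}{2a}f_\rho(\emptyset)$. The map $\E_T$ is a pinching with $d/m$ blocks of rank $m$. By (\ref{pyth}), (\ref{Cb}) and Lemma \ref{mon}A,
$$
f_\sigma(\emptyset)\le\ln\frac dm+f_\sigma(T)\le\ln\frac dm+f_\rho(T)\le\ln\frac dm+\frac{\ln(dm)}{2\ln d}f_\rho(\emptyset).
$$
Subtracting this from $2\ln d$ gives (\ref{trade}). The last claim follows from Lemma \ref{mpos} by varying $y$, since there $p\ln(dm)\le2p\ln d\le4$. $\Box$

\section{The basic lemmas and their proofs}

\subsection{Lemmas for the upper bounds}

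\begin{lemma}\label{mon}
Let $(\rho,\sigma)$ be an $m$-admissible pair.

{\rm A)} For any operator $K$ on $\H_A$ of rank at most $m$ and any $\alpha\in\S(\H_A)$,
$$
D(K\sigma K^*\|K\alpha K^*\otimes\sigma_B)\le D(K\rho K^*\|K\alpha K^*\otimes\rho_B).
$$

{\rm B)} Let $P$ and $Q$ be projectors on $\H_A$. Assume that their ranks are at most $m/2$ in the case of partial majorization, and at most $m$ in the case of an $m$-positive map. Then $\|P\sigma Q\|_1\le\|P\rho Q\|_1$.
\end{lemma}

\emph{Proof.} A) Let $\Lambda$ be the given $m$-positive map, or the channel in (\ref{def}) for the range of $K^*$. The map $\id\otimes\Lambda$ is positive and trace-preserving on operators supported on $K\H_A\otimes\H_B$. It takes the two arguments on the right to those on the left, so (\ref{mono}) applies.

B) A positive trace-preserving map contracts the trace norm of every operator, because its dual is unital and positive and hence has norm one \cite[Corollary 2.9]{Paul}. In the first case apply this to $\id_A\otimes\Lambda_R$, where $R$ projects onto the sum of the ranges of $P$ and $Q$. In the second case identify each of the two ranges with a subspace of $\C^m$ and apply it to $\id_{\C^m}\otimes\Lambda$. $\Box$

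\begin{lemma}\label{coh}
Let $\P$ be a pinching with $n$ blocks. For any state $\alpha$ and any $T>1$,
\begin{equation}\label{two}
\left(\frac{N_\P(\alpha)}n-\sqrt{\frac Tn}\right)\ln T\le C_\P(\alpha)\le\ln N_\P(\alpha).
\end{equation}
If states $\alpha$ and $\alpha'$ satisfy $N_\P(\alpha')\le N_\P(\alpha)$, then $C_\P(\alpha')-C_\P(\alpha)$ is at most $\varphi(n)+1$. It is also at most $\varphi(n)-1+o(1)$ as $n\to+\infty$, uniformly in the states.
\end{lemma}

For blocks of rank one the right inequality in (\ref{two}) is \cite[Theorem 7]{RPWL}. The block version is mentioned there with a reference to F.~Hiai.\smallskip

\emph{Proof.} Write $N=N_\P(\alpha)$ and $\alpha_{ab}=P_a\alpha P_b$. For $a\ne b$ we have $\alpha_{ab}+\alpha_{ba}\le|\alpha_{ab}|+|\alpha_{ba}|$. Hence $\alpha\le N\beta$, where $\beta=N^{-1}\sum_{a,b}|\alpha_{ab}|$ is a state fixed by $\P$. By (\ref{pyth}), $C_\P(\alpha)\le D(\alpha\|\beta)\le\ln N$.

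For the left inequality let $\Pi$ be the support projector of the positive part of $\alpha-T\P(\alpha)$. Put $u=\Tr\Pi\alpha$ and $v=\Tr\Pi\P(\alpha)$, so that this positive part has trace $w=u-Tv$. Applying (\ref{mono}) to the measurement $\{\Pi,I-\Pi\}$ and dropping one nonnegative term gives
\begin{equation}\label{w}
C_\P(\alpha)\ge u\ln\frac uv+v-u\ge u\ln T-(T-1)v\ge w\ln T .
\end{equation}

Let $\alpha_{ab}=U_{ab}|\alpha_{ab}|$ be the polar decompositions, so that $U_{ba}=U_{ab}^*$. The Hermitian operator $M=\sum_{a,b}U_{ab}$ satisfies
$$
\Tr M\alpha=N,\qquad\|M\|\le n,\qquad\P(M^2)=\sum_{a,b}U_{ab}U_{ab}^*\le nI .
$$
For $s>0$ let $G$ be the positive part of $M-sI$. Then $M\le sI+G$, $\|G\|\le n$ and $G\le M^2/(4s)$. Therefore
$$
N\le s+\Tr G(\alpha-T\P(\alpha))+T\,\Tr G\P(\alpha)\le s+nw+\frac{Tn}{4s}.
$$
With $s=\sqrt{Tn}/2$ this gives $w\ge N/n-\sqrt{T/n}$. Together with (\ref{w}) it proves (\ref{two}).

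Now let $N_\P(\alpha')\le N$. We use (\ref{two}) for both states and the inequality $\ln N-cN\le-\ln c-1$ with $c=(\ln T)/n$. This gives
$$
C_\P(\alpha')-C_\P(\alpha)\le\ln n-\ln\ln T-1+\sqrt{T/n}\,\ln T .
$$
For $T=\sqrt{en}$ the last term is at most $2/\sqrt e$, and the whole expression is less than $\varphi(n)+1$. For large $n$ and $T=n/\ln^4n$ it equals $\varphi(n)-1+o(1)$. $\Box$

\begin{lemma}\label{samp}
Let $\omega=\sum_i\lambda_i|i\rangle\langle i|$ with all $\lambda_i>0$, and restrict $A$ to $\supp\omega$. Let $0<x_i\le1$ and $\sum_ix_i\le l\in\N$. For a finite set $X$ put $K_X=\sum_{i\in X}x_i^{-1/2}|i\rangle\langle i|$. There is a probability distribution $\{p_X\}$ on sets of size at most $l$ such that $\M(\varrho)=\bigoplus_Xp_XK_X\varrho K_X$ is a channel and
$$
I(A\!:\!B)_\varrho\le D(\M(\varrho)\|\M(\omega\otimes\varrho_B))+\sum_i\lambda_i\ln\frac1{x_i}
$$
for every state $\varrho$ with $\varrho_A=\omega$.
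\end{lemma}

\emph{Proof.} We use systematic sampling \cite{Mad}. Place disjoint half-open intervals of lengths $x_i$ in $[0,l)$. For $u$ uniform in $[0,1)$, let $X$ index the intervals that meet $u+\mathbb Z$. Then $|X|\le l$, and $i\in X$ with probability $x_i$. Hence $\sum_Xp_XK_X^2=I$.

Let $L=\sum_i\ln(1/x_i)|i\rangle\langle i|$. Let $R$ be the product of the projectors onto the first $k$ eigenvectors of $\omega$ and of $\varrho_B$ with positive eigenvalues. Put $\alpha=R\varrho R$ and $\beta=R(\omega\otimes\varrho_B)R$. The operators $R$, $\beta$, $L$ and $K_X$ commute, and $\ln(K_X\beta K_X)=\ln\beta+L$ on the range of $K_XR$. So
$$
D(\alpha\|\beta)-\sum_Xp_XD(K_X\alpha K_X\|K_X\beta K_X)=\Tr L\alpha+\sum_Xp_X\Tr\eta(K_X\alpha K_X)-\Tr\eta(\alpha).
$$
The operators $K_X\alpha K_X$ and $\alpha^{1/2}K_X^2\alpha^{1/2}$ have the same nonzero eigenvalues, and the latter average to $\alpha$. By concavity of $\Tr\eta$, the right side is at most $\Tr L\alpha\le\Tr L\omega$. By (\ref{appr}), the sum on the left is at most $D(\M(\varrho)\|\M(\omega\otimes\varrho_B))$, and $D(\alpha\|\beta)$ tends to $I(A\!:\!B)_\varrho$ as $k\to+\infty$. $\Box$

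\subsection{The extremal states}

Let $\Sym^q$ denote the $q$-th symmetric tensor power, and let $D_q=\binom{d+q-1}q$ be the dimension of $\Sym^q\C^d$. On $\C^d\otimes\Sym^q\C^d$ consider the separable state
$$
\sigma_q\doteq\int|\psi\rangle\langle\psi|_A\otimes|\psi\rangle\langle\psi|_B^{\otimes q}\,d\psi,\qquad q\ge0,
$$
where $\psi$ is uniform on the unit sphere. It is the maximally mixed state on $\Sym^{q+1}\C^d$ (see \cite{Har}), and both its marginals are maximally mixed. If $F_l$ swaps $A$ with the $l$-th particle of $B$, then
\begin{equation}\label{sq}
\sigma_q=\frac{I+\sum_{l=1}^qF_l}{(d+q)D_q},\qquad\sum_{l=1}^qF_l=\sum_{i,j}|i\rangle\langle j|\otimes a_j^\dag a_i .
\end{equation}
We regard the spaces $\Sym^q\C^d$ as orthogonal subspaces of the Fock space.

\begin{lemma}\label{sym}
Let $\rho_q$ be obtained from $\sigma_q$ by transposing $B$ in the Fock basis. Then $\rho_q$ is a separable state and, for $d\ge2$,
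$$
S(A|B)_{\sigma_q}=\ln\frac{d+q}{q+1},\qquad S(A|B)_{\rho_q}=\frac{d-1}{d+q-1}\ln(d+q).
$$
\end{lemma}

\emph{Proof.} Partial transposition preserves separability, and the first entropy is $\ln(D_{q+1}/D_q)$. Let $q\ge1$. The partial transpose of $\sum_lF_l$ is $YY^*$, where $Y=\sum_i|i\rangle\otimes a_i^\dag$ acts on $\Sym^{q-1}\C^d$ and $Y^*Y=(d+q-1)I$. So $\rho_q$ has the eigenvalue $1/D_q$ with total weight $D_{q-1}/D_q=q/(d+q-1)$. Its only other eigenvalue is $1/((d+q)D_q)$. Subtracting $\ln D_q$ from $S(\rho_q)$ gives the second formula. $\Box$\smallskip

The next lemma shows that, on each $m$-dimensional subspace, many copies of $\psi$ received rarely can simulate fewer copies received always.

\begin{lemma}\label{pm}
Let $1\le m\le d$, $p\in(0,1]$, $r=\lfloor d/m\rfloor$ and $q=\lfloor2^{-12}pr\rfloor$. Then the state $\rho=p\sigma_r\oplus(1-p)\sigma_0$ satisfies $\rho\succ_m\sigma_q$ and
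$$
S(A|B)_\rho-S(A|B)_{\sigma_q}\ge(1-p)\ln\frac dm+\ln p-11 .
$$
\end{lemma}

\emph{Proof.} By Lemma \ref{sym} the difference is at least $\ln\frac{q+1}2-p\ln(r+1)$. We have $q+1\ge2^{-13}pd/m$, $r+1\le2d/m$ and $15\ln2<11$. This gives the estimate.

If $q=0$, a constant channel takes $\rho$ to $\sigma_q$. So assume that $q\ge1$; then $r\ge2^{12}q$. Fix a projector $P$ of rank $m$ on $\C^d$, with range $\mathcal K$.

\emph{Step 1: the compressed states.} Write $\psi=\sqrt t\,\phi+\sqrt{1-t}\,\chi$. Here $\phi$ and $\chi$ are uniform unit vectors in $\mathcal K$ and $\mathcal K^\perp$, $t$ has the Beta$(m,d-m)$ law, and the three are independent. Under the identification $\Sym^q\C^d=\bigoplus_j\Sym^j\mathcal K\otimes\Sym^{q-j}\mathcal K^\perp$,
$$
\psi^{\otimes q}=\sum_{j=0}^q\Big[\tbinom qjt^j(1-t)^{q-j}\Big]^{1/2}\phi^{\otimes j}\otimes\chi^{\otimes(q-j)} .
$$
Let $\varsigma_j$ be the analogue of $\sigma_j$ for the space $\mathcal K$, and let $\vartheta_l$ be the maximally mixed state on $\Sym^l\mathcal K^\perp$. Averaging over $\chi$ removes the cross terms, so
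\begin{equation}\label{dec}
(\sigma_q)_B=\sum_jc_{q,j}\,(\varsigma_j)_B\otimes\vartheta_{q-j},\qquad P\sigma_qP=\sum_jc_{q,j}u_{q,j}\,\varsigma_j\otimes\vartheta_{q-j}.
\end{equation}
Here $c_{q,j}=\binom qj\mathbb E\,t^j(1-t)^{q-j}$, and the Beta integrals give
\begin{equation}\label{rat}
u_{q,j}=\frac{m+j}{d+q},\qquad\frac{c_{q,j+1}}{c_{q,j}}=\frac{m+j}{j+1}\cdot\frac{q-j}{d-m+q-j-1}.
\end{equation}
The same formulas hold with $r$ or $0$ in place of $q$.

\emph{Step 2: the channel.} The channel $\Lambda_P$ measures the total number of particles and the number $i$ of particles in $\mathcal K$. If the total is $r$, it selects $j\in\{1,\dots,\min\{i,q\}\}$ with probability $w(j|i)$, and $j=0$ with the remaining probability. Otherwise it selects $j=0$. It keeps $j$ of the particles in $\mathcal K$, discards everything else and appends $\vartheta_{q-j}$.

Discarding particles takes $\varsigma_i$ to $\varsigma_j$. So the images of $\rho_B$ and $P\rho P$ have the form (\ref{dec}), possibly with other coefficients. The coefficients with $j\ge1$ are correct if
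\begin{equation}\label{match}
p\sum_iw(j|i)c_{r,i}=c_{q,j},\qquad p\sum_iw(j|i)c_{r,i}u_{r,i}=c_{q,j}u_{q,j}.
\end{equation}
Those with $j=0$ are then correct by preservation of the trace.

For $1\le j\le q$ put $j^*=j+1+\lceil j/m\rceil$; note that $j^*\le3q\le r/2$. Since $q\le r\le d/m$ and $(m+j)(1+1/m)\le m+j^*$, we have $u_{r,j}\le u_{q,j}\le u_{r,j^*}$. Write $u_{q,j}=y_ju_{r,j}+(1-y_j)u_{r,j^*}$ with $y_j\in[0,1]$. Put
$$
w(j|j)=\frac{y_jc_{q,j}}{p\,c_{r,j}},\qquad w(j|j^*)=\frac{(1-y_j)c_{q,j}}{p\,c_{r,j^*}},
$$
and let all other $w(j|i)$ vanish. Then (\ref{match}) holds. The map $j\mapsto j^*$ is injective, so for each $i$ at most two numbers $w(j|i)$ are nonzero. It remains to show that each is at most $1/2$.

\emph{Step 3: the estimates.} The last fraction in (\ref{rat}) is at most $q/(d-m)\le4q/(3d)$. With $r$ in place of $q$ and an index at most $r/2$, it is at least $r/(3d)\ge1/(4m)$. By Jensen's inequality, $c_{r,0}\ge(1-m/d)^r\ge(1-1/r)^r\ge1/3$. Hence
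$$
\frac{c_{q,j}}{c_{r,j}}\le3\Big(\frac{4q}r\Big)^j\quad(j\le q),\qquad\frac{c_{r,i+1}}{c_{r,i}}\ge\frac1{4\min\{i+1,m\}}\quad(i\le r/2).
$$
If $j\le m$, then $j^*=j+2$ and $c_{r,j}/c_{r,j^*}\le16(j+1)(j+2)\le96^j$. If $j>m$, then $j^*-j\le3j/m$ and $c_{r,j}/c_{r,j^*}\le(4m)^{3j/m}\le64^j$. In both cases
$$
\max\{w(j|j),w(j|j^*)\}\le\frac3p\Big(\frac{384\,q}r\Big)^j\le\frac{1152\,q}{pr}<\frac12 .\qquad\Box
$$

\begin{lemma}\label{mpos}
Let $d\ge2$ and $1\le m\le d$. There is $p\in(0,1)$ with $p\le2/\ln d$ and the following property. For each $y\in[0,1]$ there are states $\rho$ and $\sigma$, related by an $m$-positive map, with $\rho_A=\pi_d$ and
\begin{align*}
\ln d+S(A|B)_\rho&=2y(1-p)\ln d,\\
\ln d+S(A|B)_\sigma&\le y\,[\ln(dm)+2\ln(2+\ln d)] .
\end{align*}
\end{lemma}

\emph{Proof.} Put $s=\lceil\ln d\rceil$, $k=sm$ and $q=md$. Form the state $\sigma_q$ for the one-particle space $\C^d\otimes\C^k$, and trace out the factor $\C^k$ of its first subsystem. By (\ref{sq}) the resulting state of $AB$ is
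$$
\xi=\frac{kI+J}{(dk+q)D},\qquad J=\sum_{l=1}^qF_l,\qquad D=\dim\Sym^q(\C^d\otimes\C^k),
$$
where $F_l$ now swaps $A$ with the factor $\C^d$ of the $l$-th particle. Discarding a $k$-dimensional part of the first subsystem raises the conditional entropy by at most $\ln k$. So by Lemma \ref{sym},
\begin{equation}\label{xi}
S(A|B)_\xi\le\ln k+\ln\frac{dk+q}{q+1}\le\ln(ms(s+1))\le\ln m+2\ln(2+\ln d).
\end{equation}

We claim that $PJP\ge(1-m)P$ for every projector $P$ on $\C^d$ of rank $m$. Let $P_l$ be the copy of $P$ acting on the $l$-th particle. Then $PF_lP=F_lPP_l$ commutes with $P_1,\dots,P_q$. On a joint eigenspace where exactly $j$ of these projectors equal one, $PJP$ acts on $(\C^m)^{\otimes(j+1)}$ as the sum of the transpositions of one factor with all the others. This sum is a Jucys--Murphy element. In an irreducible representation its eigenvalues are contents (column minus row) of boxes of the Young diagram \cite{OV}. By Schur--Weyl duality only diagrams with at most $m$ rows occur, which proves the claim.

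Let $\Phi$ be a maximally entangled state on $\C^d\otimes\C^d$. Define a map $\Theta$ by requiring $(\id\otimes\Theta)(\Phi)$ to be $(m-1)I+J$ normalized to unit trace. This operator has marginal $\pi_d$, so $\Theta$ is trace-preserving. Every pure state on $\C^m\otimes\C^d$ has the form $Y\Phi Y^*$ with $Y:\C^d\to\C^m$ acting on the first factor. So the claim shows that $\Theta$ is $m$-positive. Since $\Tr J=qD$,
$$
\xi=p\,(\id\otimes\Theta)(\Phi)+(1-p)\,\pi_d\otimes\pi_D,\qquad p=\frac{2m-1}{k+m}<\frac2{s+1}.
$$

Put $x=1-y+yp$ and, with $e$ a unit vector orthogonal to the rest of $B$,
$$
\rho=x\Phi\oplus(1-x)\,\pi_d\otimes|e\rangle\langle e|,\qquad\sigma=(1-y)\Phi\oplus y\,\xi .
$$
Let $\Lambda$ first measure which summand is present. On the first summand it acts as $\frac{1-y}x\id\oplus\frac{yp}x\Theta$, and it takes $|e\rangle\langle e|$ to $\pi_D$. Then $\Lambda$ is $m$-positive and trace-preserving, and it takes $\rho$ to $\sigma$. The two entropy relations follow from (\ref{xi}) and $S(A|B)_\Phi=-\ln d$. $\Box$

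\end{document}
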